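\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\eps}{\epsilon}

\begin{document}

\begin{center}
{\Large\bf The third-order large $N$ transition in lattice QCD2 with heavy
quarks and in strongly anisotropic lattice gauge theory}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\bf ABSTRACT}
\medskip

We prove that the Gross-Witten-Wadia transition survives in two-dimensional
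$U(N)$ and $SU(N)$ lattice QCD with sufficiently heavy dynamical Wilson quarks,
in the Veneziano limit and in infinite volume. The full fermion determinant is
kept. On any fixed bounded range of the inverse 't~Hooft coupling, the free
energy and all Wilson loops have limits. They are analytic in the coupling away
from a critical line, where the plaquette spectrum opens a gap and the third
derivative of the free energy jumps. This follows from a stability theorem for
small, exponentially decaying loop interactions in any dimension. The same
theorem gives a third-order transition in three- and four-dimensional lattice
Yang-Mills theory when the coefficient of the spatial plaquettes is small
enough, independently of $N$ and of the volume.

\newpage

\section{Introduction}

Large $N$ lattice gauge theory in two dimensions has a third-order phase
transition at 't~Hooft coupling $\lambda=2$, found by Gross, Witten and Wadia
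(GWW) \cite{GW,Wadia}. The derivation rests on the independence of the
plaquettes, which reduces the theory to one unitary matrix. This independence is
lost when dynamical quarks are added, and also in higher dimensions.

Russo \cite{Russo}, following \cite{RT}, modelled $N_f=\tau N$ quarks by a power
of the one-plaquette determinant $\det(2\pm U\pm U^\dagger)$. The outcome
depends on the sign. With the upper sign the transition turns into a crossover.
With the lower sign it extends to a third-order line in the $(\lambda,\tau)$
plane, and the $\beta$ function acquires a zero at a coupling where the
plaquette expectation value vanishes. The theory that these models imitate is
lattice QCD2 with Wilson quarks,
\be\label{qcd}
Z=\int\prod dU\ (\det K)^{\tau N}\,
\exp\Big(\frac N\lambda\sum_p\Tr(U_p+U_p^\dagger)\Big),
\ee
\[
K(n,n')=\delta_{nn'}-\kappa\sum_{\mu=\pm1,\pm2}(r-\gamma_\mu)\,U_\mu(n)\,
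\delta_{n+\mu,n'},\qquad \kappa=\frac1{2(2r+m_0)} .
\]
Here $\gamma_{-\mu}=-\gamma_\mu$, $r$ is the Wilson parameter and $m_0$ is the
bare mass. The determinant couples all plaquettes at leading order in $N$. In
this paper we determine which of the two scenarios holds in \eqref{qcd} when the
quarks are heavy.

We work with a more general model. Let $\Lambda\subset\Z^d$ be a cube centered
at the origin, with free boundary conditions and gauge group $U(N)$ or $SU(N)$.
Call one direction time, and let $\Pi_\Lambda$ be the set of plaquettes of
$\Lambda$ that contain this direction. For $d=2$ these are all the plaquettes. A
loop $\ell$ is a closed lattice path with a starting point; it has length
$|\ell|$ and holonomy $U_\ell$. We consider
\be\label{model}
Z=\int\prod dU\ \exp\Big(Nb\sum_{p\in\Pi_\Lambda}\Tr(U_p+U_p^\dagger)
+N\sum_{\ell\subset\Lambda}c_\ell\Tr U_\ell\Big).
\ee
The couplings $c$ are called \emph{admissible} if they are real, independent of
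$N$, $b$ and $\Lambda$, and invariant under reversal of loops, translations and
permutations of the spatial axes. Their size is measured by
\[
\|c\|=\sup_{x\in\Z^d}\ \sum_{\ell\ni x}|c_\ell|\,e^{\alpha|\ell|}.
\]
We write $\tr=N^{-1}\Tr$.

\begin{theorem}\label{main}
For every $d\ge2$ and $B\ge1$ there are $\alpha,\eps_0>0$ such that the
following holds for $|b|\le B$ and admissible $c$ with $\eps=\|c\|\le\eps_0$.
\begin{itemize}
\item[(a)] The free energy $f(b)=\lim (N^2|\Pi_\Lambda|)^{-1}\ln Z$ exists, with
$N\to\infty$ and $\Lambda\uparrow\Z^d$ in either order. As $N\to\infty$, each
$\tr U_\ell$ converges in probability to a constant, and this constant has a
limit $W_\ell(b)$ as $\Lambda\uparrow\Z^d$. The limits are the same for $U(N)$
and $SU(N)$. One has $f'=2W$, where $W$ is the Wilson loop of a temporal
plaquette.
\item[(b)] There are two couplings $b_\pm=\pm\frac12+O(\eps)$ such that $f$ and
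all $W_\ell$ are real analytic for $b\ne b_\pm$. The limiting eigenvalue density
of a temporal plaquette is positive on the whole circle for $b_-<b<b_+$. It has
one double zero at $b=b_\pm$, and for the remaining $b$ its support is a proper
arc.
\item[(c)] The function $f$ is twice continuously differentiable. Its third
derivative has finite one-sided limits at $b_\pm$, and
\[
f'''(b_\pm+0)-f'''(b_\pm-0)=-8+O(\eps).
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{quarks}
Fix $r\ge0$ and $B_0\ge1$. There is $\kappa_0>0$ such that, in the region
\be\label{region}
0<\kappa\le\kappa_0,\qquad 0\le\tau\kappa^4\le B_0,\qquad 0<1/\lambda\le B_0,
\ee
the conclusions of Theorem \ref{main} hold for \eqref{qcd}, with
$\eps=O(\tau\kappa^6)$ and
\be\label{beff}
b=\frac1\lambda+2(1+2r^2-r^4)\,\tau\kappa^4 .
\ee
For $r=1$, the only transition met by varying $\lambda$ in this region is a
third-order one, at
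\be\label{line}
\frac1{\lambda_{\rm cr}}=\frac12-4\tau\kappa^4-32\tau\kappa^6+O(\tau\kappa^8).
\ee
If $r^2<1+\sqrt2$, then $W>0$ throughout \eqref{region}. If $r^2>1+\sqrt2$, then
$W$ vanishes in \eqref{region} exactly on a line
$1/\lambda^*=2(r^4-2r^2-1)\tau\kappa^4+O(\tau\kappa^6)$.
\end{theorem}

Thus heavy quarks move the transition and do not smooth it out. Since $\tau$ may
be of order $\kappa^{-4}$, the theorem covers the entire critical line for
$r=1$, from $\lambda=2$ at $\tau=0$ to $\lambda=\infty$ at
$\tau\approx1/(8\kappa^4)$.

Taking $c$ to be supported on spatial plaquettes, Theorem \ref{main} applies to
the anisotropic Wilson action in any dimension, with the spatial coefficient
below a threshold that does not depend on $N$ or $\Lambda$. Gross and Witten
suggested that a third-order transition could occur in four dimensions
\cite{GW}, and in this anisotropic regime it does. We prove nothing about the
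transition of the isotropic theory. There, simulations indicate a GWW-like
transition for $d=3$ and a first-order one for $d=4$ (see \cite{BT} and
references therein). Light quarks, and the limit $\lambda\to0$ at fixed
$\kappa$, are also outside our results.

Earlier work on this transition in the presence of matter has dealt with models
that reduce to one matrix, or with static quarks; see
\cite{AA,ST,CXZ,Vol,MO}. Rigorous constructions of the large $N$ limit on
$\Z^d$ for general $d$ \cite{Cha,SZZ,Lem} require strong coupling on all
plaquettes and do not reach a transition. Shen \cite{Shen} recently proved a
mass gap for anisotropic actions in which some couplings are arbitrary, but the
others must be $O(N^{-2})$ in our normalization. To our knowledge, a third-order
singularity of the free energy had not been established for \eqref{qcd}, or for
the Wilson action in $d\ge3$ with all plaquette couplings nonzero.

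Our strategy is to fix the eigenvalues of the temporal plaquettes and integrate
over everything else. The resulting effective action is analytic even at the
critical point, and the singularity comes only from the positivity of the
eigenvalue density. For a fixed number of weakly coupled matrices, such
effective actions were constructed from loop equations in \cite{CGM,GN}, and
used by Figalli and Guionnet \cite{FG} for convex potentials. Those estimates do
not give a threshold uniform in the volume. The obstacle is that a rotation of
one plaquette, at fixed spectra, drags along a half-line of links. The main new
step is a convergent resummation of the force exerted by this half-line,
obtained by integrating out one time slice after another.

The plan is the following. Section 2 solves the loop equations at fixed spectra.
Section 3 derives the saddle-point equation in infinite volume and proves Theorem
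\ref{main}(a). In section 4 we solve this equation in the two phases and prove
(b) and (c). Section 5 contains the proof of Theorem \ref{quarks} and its
consequence for the $\beta$ function.

\section{The lattice model at fixed plaquette spectra}

We use the temporal gauge. The remaining variables are $V_{t,e}$, where $t$ is
the time and $e$ is a positively oriented edge of $\Z^{d-1}$. Temporal
plaquettes are labelled by $p=(t,e)$, with
\[
U_p=V_{t,e}V_{t-1,e}^{-1}.
\]
To treat all volumes at once, we put independent Haar matrices on the spatial
links outside $\Lambda$. We write $c^\Lambda$ for $c$ restricted to the loops in
$\Lambda$.

Let $\F$ be the free group on letters $v_{t,e}$, and let $\F_t$ be the subgroup
generated by the letters of time at most $t$. Put
$u_{t,e}=v_{t,e}v_{t-1,e}^{-1}$. Then $\F_t$ is the free product of $\F_{t-1}$
and the cyclic groups generated by the $u_{t,e}$. A loop $\ell$ defines a word
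$w_\ell\in\F_{t_\ell}$, where $t_\ell$ is the latest time that it visits.

A spectrum is described by its moments $m_k=\tr U^k$, $k\ne0$. Let $\mathcal X$
be the Banach space of complex sequences with $8^{1-|k|}m_k\to0$, normed by
$\sup_k 8^{1-|k|}|m_k|$. For a family $m=(m_p)$ put
$\|m\|=\sup_p\|m_p\|_{\mathcal X}$. The moment sequence of a probability measure
has norm at most $\max(|m_1|,1/8)$, and weak convergence of measures is
convergence in $\mathcal X$. Throughout this section $q\in(\frac12,1)$ is fixed.

\subsection{Loop equations}

Define the cyclic derivative of a word, and the force on a half-line, by
\[
\mathcal D_{s,e}\,w=\sum_{w=xv_{s,e}y}v_{s,e}\,yx
-\sum_{w=xv_{s,e}^{-1}y}yx\,v_{s,e}^{-1},
\qquad
Q_{t,e}=\sum_{s\ge t}\sum_\ell c_\ell\,\mathcal D_{s,e}\,w_\ell .
\]
By a \emph{solution of the loop equations} with data $(m,c)$ we mean a function
$\phi$ on $\F$, extended linearly, with the following properties. First,
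$\phi(xy)=\phi(yx)$, $\phi(1)=1$, $|\phi|\le1$ on $\F$, and
$\phi(u_p^k)=m_{k,p}$. Second, for every $(t,e)$ and $Y\in\F_t$, with
$u=u_{t,e}$,
\be\label{SD}
\sum_{Y=xu^ly}\big[\phi(x)\phi(u^ly)-\phi(xu^l)\phi(y)\big]
+\phi\big(Y(Q_{t,e}-u^{-1}Q_{t,e}u)\big)=0 .
\ee
Here $Y$ is written in any way as a product of elements of $\F_{t-1}$ and powers
of the $u_{t,e'}$, and the sum runs over the factors that are powers of $u$. The
derivation appearing in this sum is Voiculescu's liberation derivation
\cite{Voi}.

\begin{lemma}\label{limit}
Let $c$ be real, reversal invariant and supported in $\Lambda$, with
$\|c\|<\infty$. Condition \eqref{model} on the spectra of the $U_p$,
$p\in\Pi_\Lambda$, and suppose that their moments tend to $m_p$ as $N\to\infty$.
Put $m_p=0$ for $p\notin\Pi_\Lambda$. Then every limit in law of the random
function $w\mapsto\tr w(V)$ is almost surely a solution of the loop equations.
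\end{lemma}

\begin{proof}
At $c=0$ the increments $U_{s,e}$ after any given time are independent of each
other and of the past. Each is either Haar distributed or uniform on a conjugacy
class. Fix $(t,e)$ and an anti-Hermitian $X$, write $U=U_{t,e}$, and substitute
\[
V_{s,e}\to\gamma V_{s,e}\quad(s\ge t),\qquad \gamma=e^XUe^{-X}U^{-1}.
\]
This conjugates $U$ by $e^X$ and the later increments on $e$ by $\gamma$.
Therefore it preserves the conditioned measure at $c=0$, for both gauge groups.
Its generator $\delta_X$ acts by $\delta_XU^l=XU^l-U^lX$ and
\[
\delta_X\sum_\ell c_\ell\Tr U_\ell=\Tr\big(X(Q_{t,e}-U^{-1}Q_{t,e}U)\big).
\]
Extend $\delta_X$ complex-linearly in $X$, and let $\delta_{ij}$ correspond to
the matrix unit $E_{ij}$. Let $\mathcal S$ be the left side of \eqref{SD} with
$\tr$ in place of $\phi$. Integration by parts in the interacting measure gives
\[
\mathbb E[\mathcal S F]=-N^{-2}\sum_{i,j}\mathbb E[Y_{ij}\,\delta_{ij}F]
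\]
for smooth $F$. For a word $w$, the modulus of
$\sum_{ij}Y_{ij}\delta_{ij}\tr w$ is at most twice the length of $w$. Taking
$F=\overline{\mathcal S}$ we get $\mathbb E|\mathcal S|^2=O(N^{-2})$ at fixed
$\Lambda$. There are countably many equations \eqref{SD}, and each is continuous
under pointwise convergence of functions bounded by 1. Finally, $U_p$ is Haar
distributed for $p\notin\Pi_\Lambda$, so its moments tend to zero.
\end{proof}

The rest of this section proves the following statement.

\begin{proposition}\label{fixed}
There are $\alpha,\eps_1>0$ and $a<1$, depending only on $q$, with the following
property. For complex data with $\|m\|<q$, $\|c\|<\eps_1$ and $c$ supported in a
cube, there are holomorphic functions $\phi_n(\ell;m,c)$, $n\ge0$, such that:
\begin{itemize}
\item[(i)] $|\phi_n(\ell)|\le e^{\alpha|\ell|}a^{n/2}$;
\item[(ii)] $\phi_n(\ell)$ depends only on those $m_p$ and $c_{\ell'}$ for which
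$p$ and all of $\ell'$ lie within distance $2n+2$ of $\ell$;
\item[(iii)] the $\phi_n$ are covariant under translations, permutations of the
spatial axes and complex conjugation of the data;
\item[(iv)] every solution of the loop equations satisfies
$\phi(w_\ell)=\sum_n\phi_n(\ell;m,c)$.
\end{itemize}
\end{proposition}

\subsection{Integrating out one time slice}

Choose an integer $L$ so large that
\[
\omega(n)=(1+n/L)^{-2}\qquad\text{satisfies}\qquad a:=\omega(1)>q .
\]
The function $\omega$ is decreasing, and
\be\label{omega}
\omega(n+1)\ge a\,\omega(n),\qquad
\sum_{j=0}^n\omega(j)\omega(n-j)\le 8(L+1)\,\omega(n).
\ee
The second bound follows from $\omega(n/2)\le4\omega(n)$ and
$\sum_{j\ge0}\omega(j)\le L+1$. Next choose $R\ge2$ large and then $\eps_1$
small, so that
\be\label{theta}
\vartheta:=\frac qa+\frac{1152(L+1)}R+\frac{9R\,\eps_1}{1-\sqrt a}<1,
\ee
and put $e^\alpha=8R$.

\paragraph{Words.}
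For a reduced word $w\in\F_t$ whose letters have times $t_1,\dots,t_n$, $n\ge1$,
set
\[
\|w\|_t=R^n a^{-\frac12\left[(t-t_1)+|t_1-t_2|+\dots+|t_{n-1}-t_n|+(t-t_n)\right]},
\qquad\text{and}\qquad \|1\|_t=R .
\]
Deleting letters does not increase the square bracket, so
$\|ww'\|_t\le\|w\|_t\|w'\|_t$. Also, $w_\ell$ and every word in
$\mathcal D_{s,e}w_\ell$ have norm at most $(2R)^{|\ell|}$ at time $t_\ell$. Let
$\mathcal B_t$ be the space of sums $X=\sum_{w\in\F_t}X_ww$ with
$\|X\|_t=\sum|X_w|\|w\|_t<\infty$. We write $X^\circ$ for $X$ with its constant
term removed.

\paragraph{Strings.}
A \emph{string} at time $t$ is a nonempty finite sequence of blocks of two
kinds. A \emph{passive} block is an element $x\in\F_{t-1}$, and has weight
$\|x\|_{t-1}$. An \emph{active} block is a symbol
\[
[i,k,j]_e=v_{t-1,e}^{-i}\,u_{t,e}^k\,v_{t-1,e}^{\,j},\qquad i,j\in\{0,1\},\quad
k\ne0,
\]
and has weight $R\,8^{|k|-1}$. For $k=0$ the same symbol denotes the passive
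block $v_{t-1,e}^{j-i}$, which has weight $R$. Adjacent blocks are never merged.
A string $\bw$ with $n$ active blocks has weight
\[
\wt(\bw)=\omega(n)\prod(\text{weights of its blocks})\ \ge\ aR .
\]
The inequality holds because $\omega(n)\ge a^n$ and $aR\ge1$. The product of the
blocks of $\bw$ in $\F_t$ is denoted by $w$.

Every reduced word $w\in\F_t$ has a \emph{standard string}. One replaces
$v_{t,e}$ by $[0,1,1]_e$ and $v_{t,e}^{-1}$ by $[1,-1,0]_e$, and makes each
maximal run of earlier letters into a passive block. The word $1$ is a single
passive block. If $w\ne1$ has $\nu$ such runs, the product of the block weights
is $a^\nu\|w\|_t$. Either $\nu\ge1$ or $\omega(n)\le a$, so the standard string
obeys
\be\label{gain}
\wt(\bw)\le a\,\|w\|_t\qquad(w\ne1).
\ee

\paragraph{The recursion.}
Let $\phi$ now be an arbitrary complex function on the strings of all times,
with
\[
\|\phi\|:=\sup_{\bw}|\phi(\bw)|/\wt(\bw)<4/R .
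\]
Let $z$ be a complex parameter with $|z|<a^{-1/2}$. It will measure distances,
and at the end we set $z=1$. By downward induction on $t$ we construct elements
$J_{t,e}\in\mathcal B_t$, a function $E_t$ from strings at time $t$ to
$\mathcal B_{t-1}$, and a linear map $T_t:\mathcal B_t\to\mathcal B_{t-1}$. The
map $T_t$ will play the role of the conditional expectation on earlier times,
and $J_{t,e}$ that of the resummed force. They are defined by
\be\label{T}
T_t1=1,\qquad T_tw=z\,E_t(\text{standard string of }w)\quad(w\ne1),
\ee
\be\label{J}
J_{t,e}=\sum_{s\ge t}\sum_\ell c_\ell\,z^{|\ell|}\,
\big(T_{t+1}\cdots T_{t_\ell}\,\mathcal D_{s,e}w_\ell\big)^\circ ,
\ee
where $\ell$ runs over the loops through the link $(s,e)$. At late times
$J_{t,e}=0$, which starts the induction.

If $\bw$ has no active block, we set $E_t(\bw)=w$. Otherwise we write
$\bw=\bx[i,k,j]_e\by$, where $\bx$ has no active block, and require
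\be\label{rec}
\begin{aligned}
E_t(\bw)={}& m_{k,(t,e)}\,E_t\big(\bx[i,0,j]\by\big)\\
&+\sum_{\by=\by_1[i',l,j']\by_2}
\Big\{\phi\big([i',k+l,j]\by_1\big)\,E_t\big(\bx[i,0,j']\by_2\big)\\
&\hspace{3.2cm}-\phi\big([i',k,j]\by_1\big)\,E_t\big(\bx[i,l,j']\by_2\big)\Big\}\\
&+E_t\big(\bx[i,-1,0]\,J_{t,e}\,[0,k+1,j]\by\big)
-E_t\big(\bx[i,0,0]\,J_{t,e}\,[0,k,j]\by\big).
\end{aligned}
\ee
All displayed blocks belong to the edge $e$, and the sum runs over the active
blocks of $\by$ on that edge. In the last line $J_{t,e}$ is expanded in words,
and each word is replaced by its standard string.

\begin{lemma}\label{slice}
The right side of \eqref{rec} is a linear combination of values $E_t(\bw')$ in
which
\be\label{contr}
\sum|{\rm coefficient}|\,\wt(\bw')\le\vartheta\,\wt(\bw).
\ee
Equation \eqref{rec} has a unique solution with $\|E_t(\bw)\|_{t-1}/\wt(\bw)$
bounded, and
\be\label{bounds}
\|E_t(\bw)\|_{t-1}\le\wt(\bw),\qquad \|T_t\|\le1,\qquad
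\|T_tX^\circ\|_{t-1}\le\sqrt a\,\|X^\circ\|_t .
\ee
\end{lemma}

\begin{proof}
Assume \eqref{bounds} at all later times. There are at most $2^{|\ell|}$ words
in $\mathcal D_{s,e}w_\ell$. Since $|z|<2$ and $t_\ell\ge s$,
\[
\|J_{t,e}\|_t\le\sum_{s\ge t}a^{(s-t)/2}\sum_{\ell\ni(s,e)}|c_\ell|(8R)^{|\ell|}
\le\frac{\eps_1}{1-\sqrt a}.
\]
Let $\bw$ have $n$ active blocks. We bound the contributions to \eqref{contr},
divided by $\wt(\bw)$.

In the first term of \eqref{rec}, $|m_k|\le q\,8^{|k|-1}$ and one active block
is lost. This contributes at most $q\,\omega(n-1)/\omega(n)\le q/a$.

In the sum, let $\by_1$ have $n_1$ active blocks. Each value $0\le n_1\le n-2$
occurs at most once. The two new strings have at least $n_1$ and $n-2-n_1$ active
blocks. The product of all block weights grows by a factor of at most 8 in the
first product, and is unchanged in the second. By \eqref{omega} and $a>\frac12$,
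the contribution is at most
\[
\frac4R\cdot9\cdot8(L+1)\,\frac{\omega(n-2)}{\omega(n)}\le\frac{1152(L+1)}R .
\]

In the last line the number of active blocks does not decrease. Its two terms
contribute at most $8R\|J_{t,e}\|_t$ and $R\|J_{t,e}\|_t$.

With \eqref{theta} this proves \eqref{contr}. On strings without active blocks
we have $\|w\|_{t-1}\le\wt(\bw)$. Hence \eqref{rec} is a contraction for the
norm $\sup\|E_t(\bw)\|_{t-1}/\wt(\bw)$, and it preserves the unit ball. The
bounds on $T_t$ follow from \eqref{gain}.
\end{proof}

\subsection{Solution of the loop equations}

\begin{proof}[Proof of Proposition \ref{fixed}]
For a string at time $t$ put
\[
\Phi(\phi)(\bw)=\lim_{s\to-\infty}\big(\text{constant term of }
T_s\cdots T_{t-1}E_t(\bw)\big).
\]
By \eqref{bounds} the limit is reached geometrically fast. Since the word $1$
has norm $R$, we get $\|\Phi(\phi)\|\le1/R$. All series and iterations above
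converge uniformly, so $\Phi$ is holomorphic in $(\phi,m,c,z)$ for
$\|\phi\|<4/R$. By the Cauchy estimate, $\Phi$ has Lipschitz constant at most
$1/3$ on the ball $\|\phi\|\le1/R$. It therefore has a unique fixed point
$\phi^*=\lim_j\Phi^j(0)$, which is holomorphic in $(m,c,z)$.

Evaluate $\phi^*$ on the standard string of $w_\ell$ at time $t_\ell$, and let
$\phi_n(\ell)$ be the coefficient of $z^n$. The Cauchy estimate in $z$ gives
(i). Property (iii) holds at every step of the construction.

For (ii), insert \eqref{T}, \eqref{J} and the Neumann series of \eqref{rec} into
$\Phi^j(0)$. All our estimates were made term by term. The result is therefore
an absolutely convergent sum over finite trees of substitutions. A tree uses
$m_p$ only at the position $p=(t,e)$ of an active block, and new positions can
enter in only two ways.
\begin{itemize}
\item An active block at $(t,e)$ leaves behind letters $v_{t-1,e}$. These become
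active only through $T_{t-1}$, which carries a factor $z$.
\item An active block at $(t,e)$ calls $J_{t,e}$, which brings in a loop $\ell'$
through a link $(s,e)$, $s\ge t$. This carries $z^{|\ell'|}$, and at least $s-t$
further factors $z$ from $T_{t+1}\cdots T_s$. Indeed, a word that has become
trivial stays trivial and is removed by $\circ$.
\end{itemize}
Along the chain of steps leading to a given position, each factor $z$ is counted
at most twice, once for each kind of step. A tree of degree $n$ in $z$ thus
stays within distance $2n+2$ of $\ell$. Letting $j\to\infty$ gives (ii).

For (iv), set $z=1$ and let $\phi$ solve the loop equations. View it as a
function on strings by $\phi(\bw)=\phi(w)$. Then $\|\phi\|\le1/(aR)<4/R$, so
$E_t$, $T_t$ and $J_{t,e}$ can be built from it. We claim that
\be\label{cond}
\phi\big(E_t(\bw)\,x'\big)=\phi(w\,x')\qquad\text{for all }x'\in\F_{t-1}.
\ee
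Suppose first that \eqref{cond} holds at all later times. Then there is a
constant $\chi$ such that $\phi(YQ_{t,e})=\phi(YJ_{t,e})+\chi\,\phi(Y)$ for all
$Y\in\F_t$. The constant cancels in $Q-u^{-1}Qu$, so \eqref{SD} holds with
$J_{t,e}$ in place of $Q_{t,e}$. At late times this is true without any
hypothesis, because both vanish.

For $\bw=\bx[i,k,j]_e\by$, apply this form of \eqref{SD} to
\[
Y=u^k\,v^j\,y\,x'\,x\,v^{-i},\qquad u=u_{t,e},\quad v=v_{t-1,e}.
\]
The initial factor $u^k$ contributes $\phi(wx')-m_k\,\phi(xv^{j-i}yx')$. By
cyclicity, the other powers of $u$ contribute minus the sum in \eqref{rec}, and
the force term contributes minus the last line, with $\phi(w'x')$ in place of
each $E_t(\bw')$. Thus, for fixed $x'$, both sides of \eqref{cond} satisfy the
scalar version of \eqref{rec}. They agree on strings without active blocks, and
both are bounded by $\wt(\bw)$. By \eqref{contr} they are equal. This proves
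\eqref{cond} by downward induction.

It follows that $\phi(w)=\phi(T_s\cdots T_{t-1}E_t(\bw))$ for every $s$. The
nonconstant part of the argument tends to zero in norm as $s\to-\infty$. Hence
$\phi=\Phi(\phi)$, and so $\phi=\phi^*$.
\end{proof}

\section{Eigenvalue distribution in infinite volume}

From now on $c$ is admissible and $\eps=\|c\|$ is sufficiently small. Constants
$C$ depend only on $d$ and $B$.

We use the theorem of Hiai and Petz \cite{HP}. The empirical spectral measure of
a Haar matrix in $U(N)$ obeys a large deviation principle in the weak topology,
with speed $N^2$ and lower semicontinuous rate function
\be\label{rate}
I(\mu)=-\iint\ln|e^{i\theta}-e^{i\theta'}|\,d\mu(\theta)\,d\mu(\theta')
=\sum_{k\ge1}\frac{|m_k|^2}k .
\ee
The same is true for $SU(N)$. Indeed, multiplying a Haar matrix of $SU(N)$ by an
independent phase $e^{i\varphi/N}$, with $\varphi$ uniform in $[0,2\pi)$, gives
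a Haar matrix of $U(N)$ and moves the eigenvalues by $O(1/N)$.

Since $I$ is infinite on point masses, we can fix $q_0<1$ such that
\[
q_0>1-\frac1{4B},\qquad I(\mu)>8B+3\quad\text{whenever }|m_1|\ge q_0 .
\]
Fix also $q_0<q_1<q<1$, and take $\alpha$ from Proposition \ref{fixed}. Let
$\mathcal M$ be the compact convex set of probability measures with
$|m_1|\le q_0$. We identify measures with their moment sequences.

Conditionally on all other links, $V_{t,e}$ has density at most
$e^{(8B+2)N^2}$ with respect to Haar measure. Therefore $|\tr U_p|\ge q_0$ has
probability at most $e^{-N^2/2}$ for large $N$. At fixed $\Lambda$ we may thus
restrict all spectra to $\mathcal M$.

\subsection{The effective action}

Define
\be\label{G}
G_\Lambda(m)=\sum_{\ell\subset\Lambda}c_\ell\sum_{n\ge0}\int_0^1
\phi_n(\ell;m,\eta c^\Lambda)\,d\eta .
\ee
In the setting of Lemma \ref{limit}, Proposition \ref{fixed}(iv) shows that
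$\tr U_\ell$ converges in probability to $\sum_n\phi_n(\ell)$. We apply this to
the couplings $\eta c^\Lambda$ and integrate over $\eta$. This gives
\be\label{eff}
\frac1{N^2}\ln\mathbb E_{c=0}\Big[e^{N\sum_{\ell\subset\Lambda}c_\ell\Tr U_\ell}
\,\Big|\,\text{spectra}\Big]=G_\Lambda(m)+o(1),
\ee
where $m_p=0$ outside $\Pi_\Lambda$. The statement holds along every convergent
sequence of spectra in $\mathcal M$, so by compactness the error is uniform.

The function $G_\Lambda$ is real on measures. Comparing its variations toward
the uniform measure and toward one-mode perturbations of it, we find
$\partial G_\Lambda/\partial m_{k,p}
=\overline{\partial G_\Lambda/\partial m_{-k,p}}$ there. Its first variation in
$m_p$ is therefore $2\re\sum_{k\ge1}\overline{h^\Lambda_{k,p}}\,\delta m_{k,p}/k$,
where
\[
h^\Lambda_{k,p}(m)=k\,\frac{\partial G_\Lambda}{\partial m_{-k,p}},\qquad k\ge1 .
\]
Let $\mathcal Y$ be the space of sequences $(g_k)_{k\ge1}$ with norm
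$\sum_k4^k|g_k|$. For $\|m\|<q_1$, the Cauchy estimate gives
\[
\sum_k8^{|k|-1}\Big|\frac{\partial\phi_n(\ell)}{\partial m_{k,p}}\Big|
\le\frac{e^{\alpha|\ell|}a^{n/2}}{q-q_1}.
\]
The left side vanishes unless $\ell$ passes within $2n+2$ of $p$. Consequently
\be\label{hbound}
\|h^\Lambda_p(m)\|_{\mathcal Y}\le C\eps\sum_{n\ge0}(n+1)^da^{n/2}\le C\eps ,
\ee
uniformly in $p$ and $\Lambda$.

By Proposition \ref{fixed}(ii), each term $(\ell,n)$ of this dominated sum is
independent of $\Lambda$ once $\Lambda$ is large. Hence there is a function
$h_p$ such that $h_p^\Lambda-h_p\to0$, uniformly in $m$, as the distance from
$p$ to the complement of $\Lambda$ grows. The function $h_p$ is holomorphic for
$\|m\|<q_1$, satisfies \eqref{hbound}, and is continuous in the product
topology. Another Cauchy estimate shows that $h_p$ and $h_p^\Lambda$ have
Lipschitz constant $C\eps$ on $\|m\|\le q_0$.

\subsection{The saddle-point equation}

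Let $\mathcal H$ be the Hilbert space with squared norm
$\sum_{k\ge1}|m_k|^2/k$. The measures with $I<\infty$ form a closed convex subset
of $\mathcal H$. Let $M(g)$ be the point of this subset nearest to $g$. It is
the equilibrium measure of the one-matrix model with couplings $g_k$, because
\[
\sum_{k\ge1}\frac{2\re\bar g_km_k-|m_k|^2}k
=\|g\|^2_{\mathcal H}-\|m-g\|_{\mathcal H}^2 .
\]
Being a projection, $M$ is 1-Lipschitz on $\mathcal H$, and hence also from
$\mathcal Y$ to $\mathcal X$. Put $e_1=(1,0,0,\dots)$. The GWW solution
\cite{GW} says that $M_1(be_1)$ is odd in $b$, equals $b$ for
$0\le b\le\frac12$, and equals $1-1/(4b)$ for $b\ge\frac12$. It follows that
\be\label{inside}
|M_1(g)|<q_0\qquad\text{if }\ \|g-be_1\|_{\mathcal Y}\le C\eps .
\ee

\begin{proof}[Proof of Theorem \ref{main}(a)]
Consider a maximizer over $\mathcal M^{\Pi_\Lambda}$ of the upper semicontinuous
function
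\be\label{var}
\sum_{p\in\Pi_\Lambda}\big(2b\re m_{1,p}-\|m_p\|^2_{\mathcal H}\big)+G_\Lambda(m).
\ee
The first-order condition says that $m_p$ is the point of $\mathcal M$ nearest
to $be_1+h_p^\Lambda(m)$. By \eqref{inside} the constraint on $m_1$ is inactive,
so
\[
m_p=M\big(be_1+h_p^\Lambda(m)\big),\qquad p\in\Pi_\Lambda .
\]
The right side is a contraction for the norm $\|m\|$. Thus the maximizer
$m^\Lambda$ is unique, and it lies in the interior of
$\mathcal M^{\Pi_\Lambda}$. By \eqref{rate}, \eqref{eff} and Laplace's method,
$N^{-2}\ln Z$ tends to the maximum of \eqref{var}, and the spectra converge in
probability to $m^\Lambda$. Therefore $\tr U_\ell$ converges in probability to
$\sum_n\phi_n(\ell;m^\Lambda,c^\Lambda)$.

Now let $\Lambda$ grow, and view $m^\Lambda$ from any point whose distance to
the boundary tends to infinity. Every limit point in the product topology
satisfies $m_p=M(be_1+h_p(m))$ for all $p$. This equation is again a
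contraction, so it has only one solution in $\mathcal M$. It is invariant under
translations, permutations of the spatial axes and complex conjugation. Its
solution is therefore real and independent of $p$. Writing $h(m)$ for the value
of $h_p$ on a constant family with $m_{-k}=m_k$, we arrive at
\be\label{saddle}
m=M(g),\qquad g=be_1+h(m).
\ee
Far from the boundary $m_p^\Lambda$ tends to this $m$. The convergence also
holds in $\mathcal H$, since $M$ is continuous there. By Proposition
\ref{fixed}(i) and (ii),
\be\label{loops}
W_\ell=\sum_{n\ge0}\phi_n(\ell;m,c),\qquad W=m_1 .
\ee
For the same reason the maximum of \eqref{var}, divided by $|\Pi_\Lambda|$, has
a limit $f$: the contribution of each site is uniformly bounded and converges
far from the boundary. Integrating
$\partial_b\ln Z=2N^2\sum_p\mathbb E\re\tr U_p$ and using dominated convergence
gives $f'=2W$. Here $W$ is continuous in $b$, by the contraction property.

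Finally, cut $\Lambda$ into cubes of side $n$ and a remainder near its boundary.
Dropping the terms of the action that do not lie in one cube changes
$\ln Z/(N^2|\Pi_\Lambda|)$ by $O(1/n)+o(1)$ as $\Lambda\uparrow\Z^d$, uniformly
in $N$. So the infinite-volume limit exists uniformly in $N$, and the two limits
commute.
\end{proof}

\section{Critical behavior}

It remains to solve \eqref{saddle}. We use only that $h$ is holomorphic, real on
real sequences, and $O(\eps)$ together with its derivative. The shift
$\theta\to\theta+\pi$ preserves these properties and reverses the sign of $b$,
so it suffices to study the transition at positive $b$. By uniqueness, it is
enough to exhibit one solution for each $b$.

To $g\in\mathcal Y$ we associate the function
\[
P(y)=1+2\sum_{k\ge1}g_k\cos k\theta,\qquad y=\cos^2\frac\theta2,
\]
and the number $\sigma(g)=P(0)$. With $y(\zeta)=(\zeta+2+\zeta^{-1})/4$, the
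function $P$ is holomorphic in the image of $\frac14<|\zeta|<4$, an ellipse
containing $[-\frac12,\frac32]$. For $g=be_1$ one has $P=1-2b+4by$. Below,
$\delta>0$ is a small constant, fixed before $\eps_0$.

\subsection{Strong-coupling phase}

If $g$ is real and $P\ge0$ on $[0,1]$, then $g$ is the moment sequence of the
density $\rho=P/2\pi$, and $M(g)=g$. Accordingly, let $m^{\rm s}(b)$ be the
solution of
\be\label{strong}
m^{\rm s}=be_1+h(m^{\rm s}),\qquad |b|\le\tfrac12+\delta .
\ee
By contraction it exists and is analytic in $b$, with $m^{\rm s}=be_1+O(\eps)$
and $\partial_bm^{\rm s}=e_1+O(\eps)$ in $\mathcal Y$. Hence
$\sigma(m^{\rm s})$ has slope $-2+O(\eps)$ and vanishes at a unique point
$b_+=\frac12+O(\eps)$.

For $0\le b\le\frac12-\delta$ we have $P\ge2\delta-C\eps>0$. For
$\frac12-\delta\le b\le b_+$ we have $P'=4b+O(\eps)>0$, so the minimum of $P$ on
$[0,1]$ is $\sigma\ge0$. Thus $m^{\rm s}$ solves \eqref{saddle} for
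$0\le b\le b_+$. The density is positive for $b<b_+$. At $b_+$ its only zero is
a double zero at $\theta=\pi$.

\subsection{Weak-coupling phase}

We need the standard one-cut solution (cf.\ \cite{GW,JZ}), in a form that
continues analytically through the closing of the gap. Let
\[
\langle F\rangle_s=\frac1\pi\int_0^1\frac{F(s\xi)\,d\xi}{\sqrt{\xi(1-\xi)}}
\]
be the arcsine average of $F(x)$ over $[0,s]$. Define $s=s(g)$ by
\be\label{endpoint}
\langle P\rangle_s=0 .
\ee
For $g=be_1$ this reads $1-2b+2bs=0$, so $s=1-1/(2b)$. By the implicit function
theorem, $s(g)$ is holomorphic in a complex neighborhood in $\mathcal Y$ of the
segment $\{be_1:\frac12-\delta\le b\le B\}$. Put
\[
H(y)=\Big\langle\frac{P(y)-P(x)}{y-x}\Big\rangle_s,\qquad
D(y)=-\sqrt{y(y-s)}\,\Big\langle\frac{P(x)}{y-x}\Big\rangle_s ,
\]
where the square root is cut along $[0,s]$ and behaves as $y$ at infinity. Since
$\langle(y-x)^{-1}\rangle_s=1/\sqrt{y(y-s)}$,
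\be\label{HD}
P(y)+D(y)=H(y)\sqrt{y(y-s)} .
\ee
By \eqref{endpoint}, $D$ vanishes at infinity. We can therefore define
\[
D(y(\zeta))=\sum_{k\ge1}d_k\zeta^k,\qquad M^{\rm w}_k(g)=g_k+\tfrac12d_k .
\]
For $|\zeta|\le\frac12$ the point $y(\zeta)$ is at distance at least $\frac18$
from $[0,1]$. If $\delta$ and the neighborhood are small, this gives
$|d_k|\le C2^k$. Thus $M^{\rm w}$ is a bounded holomorphic map into
$\mathcal X$.

\begin{lemma}\label{onecut}
Let $g$ lie in a small enough neighborhood of the segment. If $g$ is real and
$\sigma(g)<0$, then $M(g)=M^{\rm w}(g)$, and this measure is supported on the
proper arc $\cos^2\frac\theta2\ge s$. Moreover, as $\sigma\to0$,
\be\label{expand}
M^{\rm w}_k(g)=g_k+(-1)^kk\,\frac{\sigma^2}{P'(0)}+O(\sigma^3),
\ee
with the error measured in $\mathcal X$.
\end{lemma}

\begin{proof}
Near the segment $P'>0$. Hence $H>0$ on $[0,1]$, and $\langle P\rangle_s$
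increases with $s$. So $\sigma<0$ implies $0<s<1$. By \eqref{HD}, $D(y(\zeta))$
is continuous on the closed unit disc. Taking real parts on the circle shows
that $M^{\rm w}(g)$ is the moment sequence of the probability density
\[
\rho(\theta)=\frac1{2\pi}H(y)\sqrt{y(y-s)}\quad(y\ge s),\qquad
\rho(\theta)=0\quad(y<s).
\]
Consider
\[
\Psi(\theta)=2\sum_{k\ge1}\frac{g_k-M_k^{\rm w}(g)}k\cos k\theta,\qquad
\Psi'(\theta)=\im D\big(y(e^{i\theta})\big).
\]
For $0<\theta<\pi$ the boundary value is taken from $\im y<0$. Thus $\Psi'=0$ on
the support, and $\Psi'=-H\sqrt{y(s-y)}<0$ in the gap. The even function $\Psi$
is therefore maximal on the support. Consequently
$\int\Psi\,(d\mu-\rho\,d\theta)\le0$ for every probability measure $\mu$. This
is the variational inequality that characterizes the projection $M(g)$.

For small $\sigma$ we use $\langle x\rangle_s=s/2$ and
$\langle x^2\rangle_s=3s^2/8$. They give
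\[
s=-\frac{2\sigma}{P'(0)}+O(\sigma^2),\qquad
\langle xP\rangle_s=\frac{P'(0)s^2}8+O(s^3),
\]
and hence
\[
D(y)=-\frac{\sigma^2}{2P'(0)\,y}+O(\sigma^3),
\]
uniformly for $|\zeta|\le\frac12$. Since
$1/y(\zeta)=4\sum_{k\ge1}(-1)^{k-1}k\zeta^k$, this is \eqref{expand}.
\end{proof}

The lemma and \eqref{inside} show that $\|M^{\rm w}(be_1)\|_{\mathcal X}<q_0$ for
$\frac12\le b\le B$. By continuity this holds near the whole segment if $\delta$
is small. We can then solve
\be\label{weak}
g^{\rm w}=be_1+h(m^{\rm w}),\qquad m^{\rm w}=M^{\rm w}(g^{\rm w}),\qquad
\tfrac12-\delta\le b\le B,
\ee
by contraction. The solution is analytic in $b$, with
$\partial_bg^{\rm w}=e_1+O(\eps)$.

When $\sigma=0$, \eqref{expand} gives $M^{\rm w}(g)=g$. Therefore
$g^{\rm w}(b_+)=m^{\rm s}(b_+)$. Since $\sigma(g^{\rm w})$ has slope
$-2+O(\eps)$, it is negative for all $b>b_+$. By Lemma \ref{onecut}, $m^{\rm w}$
solves \eqref{saddle} for $b_+\le b\le B$, and has a gap for $b>b_+$. The Wilson
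loops \eqref{loops} are holomorphic functions of $m$, and $f'=2m_1$. This proves
Theorem \ref{main}(b).

\subsection{Order of the transition}

Both branches are analytic in a full neighborhood of $b_+$. Subtracting
\eqref{strong} from \eqref{weak} and using \eqref{expand},
\[
m_k^{\rm w}-m_k^{\rm s}=h_k(m^{\rm w})-h_k(m^{\rm s})
+(-1)^kk\,\frac{\sigma(g^{\rm w})^2}{P'(0)}+O(|b-b_+|^3).
\]
The map $h$ has Lipschitz constant $C\eps$. At $b_+$ we have $P'(0)=2+O(\eps)$
and $\partial_b\sigma=-2+O(\eps)$. It follows first that
$\|m^{\rm w}-m^{\rm s}\|_{\mathcal X}\le C(b-b_+)^2$, and then that
\[
m_1^{\rm w}-m_1^{\rm s}=-\big(2+O(\eps)\big)(b-b_+)^2+O(|b-b_+|^3).
\]
So $W$ and $W'$ are continuous at $b_+$, while $W''$ jumps by $-4+O(\eps)$. As
$f'=2W$, the third derivative of $f$ jumps by $-8+O(\eps)$. The reflection
$b\to-b$ gives the same jump at $b_-$. This completes the proof of Theorem
\ref{main}. \qed

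\section{Wilson quarks and the $\beta$ function}

\begin{proof}[Proof of Theorem \ref{quarks}]
For small $\kappa$ the hopping expansion converges:
\[
\ln\det K=-\sum_{\ell\subset\Lambda}\frac{\kappa^{|\ell|}}{|\ell|}\,
\Gamma_\ell\,\Tr U_\ell,\qquad
\Gamma_\ell=\Tr_{\rm spin}\prod_{\text{steps }\mu\text{ of }\ell}(r-\gamma_\mu).
\]
Take for $\gamma_1,\gamma_2$ the two real Pauli matrices. Then $\Gamma_\ell$ is
real, and $|\Gamma_\ell|\le2(1+r)^{|\ell|}$. Transposing and conjugating by the
third Pauli matrix shows that $\Gamma_\ell$ is invariant under reversal.

A loop of length at most 4 either has trivial holonomy, and contributes a
constant, or is a plaquette. For a plaquette $\Gamma_\ell=2(r^4-2r^2-1)$, which
gives \eqref{beff}. The longer loops define admissible couplings with
\[
\|c\|\le2\tau\sum_{n\ge6}\big(4(1+r)\kappa e^\alpha\big)^n=O(\tau\kappa^6).
\]
In the region \eqref{region}, $|b|$ is bounded by a constant $B$ that depends
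only on $r$ and $B_0$, while $\tau\kappa^6\le B_0\kappa_0^2$. Theorem \ref{main}
therefore applies if $\kappa_0$ is small.

Let $r=1$. Loops that backtrack have $\Gamma_\ell=0$. At length 6 only the
$1\times2$ rectangles remain, with $\Gamma_\ell=-16$. At $c=0$ the trace of a
rectangle has conditional mean $m_{1,p}m_{1,p'}$ or $m_{-1,p}m_{-1,p'}$,
according to its orientation, where $p,p'$ are its two plaquettes. The part of
\eqref{G} linear in these couplings is thus
\[
16\tau\kappa^6\sum_{\{p,p'\}\ \rm adjacent}
\big(m_{1,p}m_{1,p'}+m_{-1,p}m_{-1,p'}\big).
\]
The function $h$ is holomorphic in $c$ and obeys \eqref{hbound}. Longer loops
therefore contribute $O(\tau\kappa^8)$ to it, and the terms nonlinear in $c$
contribute $O(\tau^2\kappa^{12})=O(\tau\kappa^8)$. Each plaquette has four
neighbors, so
\[
h(m)=64\tau\kappa^6m_1e_1+O(\tau\kappa^8).
\]
In \eqref{strong}, the condition $\sigma=0$ now gives
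$m_1=\frac12+O(\tau\kappa^8)$ and
$b_+=\frac12-32\tau\kappa^6+O(\tau\kappa^8)$. This is \eqref{line}. The point
$b_-$ is not reached, since $b>0$.

For general $r$, \eqref{saddle} gives $W=M_1(be_1)+O(\eps)$. So $W$ can vanish
only for $b=O(\eps)$, and there $\partial_bW=1+O(\eps)$. Hence $W$ has exactly
one zero $b_0=O(\tau\kappa^6)$ in $[-B,B]$, and is positive to the right of it.
The coefficient $1+2r^2-r^4$ in \eqref{beff} is positive for $r^2<1+\sqrt2$, and
then $b>b_0$ throughout \eqref{region} if $\kappa_0$ is small. For
$r^2>1+\sqrt2$ the equation $b=b_0$ gives the stated $\lambda^*$.
\end{proof}

In \cite{Russo}, following \cite{GW}, the $\beta$ function is expressed through
the plaquette as
\[
\beta=-\frac{2W\ln W}{\partial_\lambda W}.
\]
With dynamical quarks, large Wilson loops need not be powers of $W$, so we take
this formula as a definition. In the region \eqref{region}, $W<1$ and
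$\partial_\lambda W$ is finite. Thus $\beta$ can vanish only where $W$ does. By
Theorem \ref{quarks}, heavy quarks with $r^2<1+\sqrt2$, including the standard
value $r=1$, produce no zero of $\beta$ in this region. For $r^2>1+\sqrt2$ the
plaquette term induced by the quarks opposes the Wilson action, as it does in
model B of \cite{Russo}, and a zero of the kind found there appears at
$\lambda^*$.

\end{document}
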